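# FIXED-PARAMETER APPROXIMATION SCHEMES FOR CLUSTERING WITH SKEWED COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An instance of $(k,z)$-clustering is $(s,1-\delta)$-skewed if $s$ clusters carry a $1-\delta$ fraction of the optimal cost. The known $(1+\varepsilon)$-approximations for such instances take time $(nk/\varepsilon)^{\mathcal O(s+1/\varepsilon)}$ in the discrete case and $\tilde{\mathcal O}(ndk)+(dk\log n)^{\tilde{\mathcal O}(s/\varepsilon^2+1/\varepsilon^3)}$ in the continuous case. For $z>1$ they require $\delta\le\varepsilon^{z+1}$. We remove $s$ from the exponent of the input size in Euclidean spaces of every dimension. With $f=2^{\tilde{\mathcal O}(s/\varepsilon^{2z+2})}$, our run times are $f\cdot\mathrm{poly}(n,d)$ in the discrete case and $\mathcal O(ndk)+f\cdot d\,k^{\mathcal O(1/\varepsilon)}$ in the continuous case. We need only $\delta=\mathcal O(\varepsilon)$ for every $z\ge1$, and this order is optimal for $k$-median and $k$-means. In particular, discrete Zipfian instances admit an efficient PTAS.

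## 1 INTRODUCTION

Clustering summarizes a dataset by a few representatives. In $(k,z)$-clustering, we are given $n$ points $X\subset\mathbb R^d$ and seek a set $P$ of at most $k$ centers minimizing $\sum_{x\in X}\mathrm{dist}(x,P)^z$. The discrete version takes its centers from a given finite set $T$, and the continuous version takes them from $\mathbb R^d$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

Approximation schemes exist when $k$ is small. For $k$-means, Feldman et al. (2007) achieve time $2^{\tilde{\mathcal O}(k/\varepsilon)}\mathrm{poly}(n,d)$. When both $k$ and $d$ are unbounded, the problem is APX-hard (Cohen-Addad et al., 2022). Appendix A covers further related work.

The manuscript *Clustering on Skewed Cost Distributions* [CSCD] showed that a scheme also exists when $k$ is large but only $s$ clusters are expensive. It enumerates the $s$ expensive centers and finds the others by local search. For $(s,1-\varepsilon^{z+1})$-skewed inputs, or $(s,1-\varepsilon)$-skewed inputs when $z=1$, it obtains the two earlier run times quoted in the abstract. Its sharper continuous bound, $\tilde{\mathcal O}(nk)+(k\log n)^{\tilde{\mathcal O}(s+1/\varepsilon)}$, assumes constant dimension.

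All these bounds contain a term $k^{\Omega(s)}$. We show that $s$ can instead be confined to a separate factor, as $k$ is in the classical schemes.

### 1.1 OUR CONTRIBUTIONS

Fix $z\ge1$, and let $1\le s\le k$ and $\varepsilon\in(0,\frac12]$. For any optimal solution, let the *head cost* $H$ be the cost of its $s$ most expensive clusters, and let the *tail cost* be $L=\mathrm{OPT}-H$. Write
$$f(s,\varepsilon)=(s+1)^{\mathcal O\left(s\,\varepsilon^{-2z-2}\log(1/\varepsilon)\right)}.$$
Our guarantees hold for every input.

**Theorem 1.1.** *For discrete $(k,z)$-clustering with $X,T\subset\mathbb R^d$, there is an algorithm that runs in time $f(s,\varepsilon)\cdot\mathrm{poly}(n,|T|,d)$ and, with probability at least $0.99$, returns at most $k$ centers of cost at most $(1+\varepsilon)(H+24^zL)$.*

**Theorem 1.2.** *For continuous $(k,z)$-clustering in $\mathbb R^d$, the same guarantee can be achieved with probability at least $0.97$ in time*
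$$\mathcal O(ndk)+d\cdot\min\left\{f(s,\varepsilon)\,k^{\mathcal O(1/\varepsilon)},\ (k/\varepsilon)^{\mathcal O(s/\varepsilon)}\right\}.$$

Without randomness or geometry, we can still remove $1/\varepsilon$ from the exponent in [CSCD].

**Theorem 1.3.** *For discrete $(k,z)$-clustering in any metric space, a deterministic algorithm returns at most $k$ centers of cost at most $H+24^zL$ in time $|T|^s\cdot\mathrm{poly}(n,|T|)$.*

After rescaling $\varepsilon$, each theorem gives a $(1+\varepsilon)$-approximation on $(s,1-c_z\varepsilon)$-skewed inputs, for a constant $c_z>0$. (The proofs in [CSCD] also use a constant factor in the skewness.) For fixed $\varepsilon$, Theorems 1.1 and 1.2 run in polynomial time up to $s=\mathcal O(\log n/\log\log n)$. When $k=n^{\Omega(1)}$, the earlier bounds are polynomial only for constant $s$.

For Zipfian costs with exponent $p>1$, it suffices to take $s=\mathcal O(\varepsilon^{-1/(p-1)})$. The discrete run time therefore falls from $n^{\mathcal O(\varepsilon^{-(z+1)/(p-1)}+1/\varepsilon)}$ to $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n,d)$ when $|T|=\mathrm{poly}(n)$.

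The linear dependence on the tail is necessary.

**Proposition 1.4.** *For $z\in\{1,2\}$ there is $c>0$ such that, for every fixed $\delta\in(0,\frac12]$, it is NP-hard to approximate weighted $(1,1-\delta)$-skewed Euclidean instances within $1+c\delta$. This holds for both the discrete and the continuous version.*

Known lower bounds show that the dependence on $s$ is also close to optimal (Appendix A). We do not claim that the dependence on $\varepsilon$ is optimal, and we do not know whether the factor $k^{\mathcal O(1/\varepsilon)}$ is needed.

The proofs have four ingredients.

**Completion.** Given head centers, we choose the remaining centers by LP rounding. This loses a constant factor on the tail and nothing on the head. It rests on a version of a rounding theorem of Harris et al. (2018).

**Exchanging head centers.** Sampling by cost need not find the expensive clusters, because an approximate solution $Q$ may split them into many pieces of cost zero. We therefore search for substitutes. We separate the objective into a bounded part, which sampling can estimate, and a part supported on $Q$. In the second part, a head center is useful because it absorbs points of $Q$ and so frees their centers. A substitute may absorb entirely different points, provided it avoids a small forbidden set.

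**Finding substitutes.** A parameter $m$ measures the mismatch between $Q$ and the target solution. If $m$ is large, the target has $\varepsilon m$ centers to spare, and a greedy algorithm succeeds. If $m$ is small, color coding (Alon et al., 1995) avoids the forbidden set.

**Coreset and potential centers.** For the continuous case, we reduce to $\mathrm{poly}(k/\varepsilon)$ points and use averages of $\mathcal O(1/\varepsilon)$ of them as potential centers.

Proofs appear in Appendices B–F.

## 2 PRELIMINARIES

Points may have positive weights $w(x)$, and $\mathrm{Cost}(X,P)=\sum_xw(x)\mathrm{dist}(x,P)^z$. We assume $k\le n$, set $\mathrm{dist}(x,\emptyset)=\infty$, and write $u_+=\max\{u,0\}$. Hidden constants, and the sufficiently large constant $\gamma$, depend only on $z$. We prove ratios $1+\mathcal O(\varepsilon)$ for sufficiently small $\varepsilon$ and then rescale. Run times count arithmetic operations, including evaluations of powers.

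For a center set $Q$, let $X_q$ be the cluster of $q\in Q$ and $W_q$ its weight. Ties are broken arbitrarily, and centers with empty clusters are discarded.

Following [CSCD], an instance is *$(s,1-\delta)$-skewed* if $L\le\delta\,\mathrm{OPT}$. It is *Zipfian* if its $i$-th largest cluster cost is proportional to $i^{-p}$ up to constant factors. In that case $L=\mathcal O(s^{1-p})\mathrm{OPT}$, with a constant depending on the distribution.

**Definition 2.1** (Two-rate cost). *Let $\Lambda=24$. For center sets $A$ and $B$, not both empty, put*
$$\phi_{A,B}(x)=\min\{\mathrm{dist}(x,A),\ \Lambda\,\mathrm{dist}(x,B)\},\qquad \Psi(A,B)=\sum_{x\in X}w(x)\phi_{A,B}(x)^z.$$
*Let $\Psi_s=\Psi_s(X)$ be the minimum of $\Psi(A,B)$ over admissible centers with $|A|\le s$ and $|B|\le k-s$.*

The function $\phi_{A,B}$ is $\Lambda$-Lipschitz. Splitting an optimal solution into its head and tail gives
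$$\mathrm{OPT}\le\Psi_s\le H+\Lambda^zL\le\Lambda^z\,\mathrm{OPT}.\tag{1}$$
It therefore suffices to compete with $\Psi_s$.

Theorem 1.1 uses Euclidean geometry only through the next lemma. Here $\pi(\chi)$ denotes the mean of $\chi$ under $\pi$, and $\omega(u)=\sqrt{\log(u+2)/u}$.

**Lemma 2.2.** *Let $\pi$ be a distribution on a finite set $X\subset\mathbb R^d$, and let $\hat\pi$ be the empirical distribution of $N$ independent samples. For arbitrary radii $\sigma_x>0$, put $\chi_P(x)=\min\{1,\mathrm{dist}(x,P)/\sigma_x\}^z$.*

*(a) For disjoint $Z_1,\dots,Z_s\subseteq X$, we have $\mathbb E\sum_{i}\sup_{a\in\mathbb R^d}|(\hat\pi-\pi)(\chi_a\mathbf 1_{Z_i})|=\mathcal O(\omega(N/s))$.*

*(b) We have $\mathbb E\sup_{1\le|P|\le k}(\pi-\hat\pi)(\chi_P)=\mathcal O(k\,\omega(N))$, and this supremum is nonnegative.*

## 3 CORESET AND POTENTIAL CENTER SET

This section concerns only the continuous problem.

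### 3.1 CORESET PRESERVING THE TWO-RATE COST

We use sensitivity sampling (Feldman & Langberg, 2011).

**Algorithm 1** SAMPLE$(X,k,\varepsilon)$

1. Compute $k$ centers $Q_0$ by $D^z$-seeding, and let $U_0$ be their cost. If $U_0=0$, stop, since $Q_0$ is optimal.
2. For $q\in Q_0$ and $x\in X_q$, set $\eta_q=4\Lambda(U_0/W_q)^{1/z}$ and $\tau_x=\eta_q+\Lambda\,\mathrm{dist}(x,q)$. Let $\nu=\sum_xw(x)\tau_x^z$.
3. Draw $n'=\lceil\gamma(k/\varepsilon)^5\rceil$ independent points with probabilities $w(x)\tau_x^z/\nu$. Give each sample $x$ weight $\nu/(n'\tau_x^z)$, and return this weighted set $S$.

**Lemma 3.1.** *With probability at least $0.98$, the following hold.*

*(a) $\Psi_s(S)\le\Psi_s(X)+\varepsilon\,\mathrm{OPT}$.*

*(b) If $|P|\le k$ and $\mathrm{Cost}(S,P)\le\frac32\Psi_s(X)$, then $\mathrm{Cost}(X,P)\le\mathrm{Cost}(S,P)+\varepsilon\,\mathrm{OPT}$.*

### 3.2 POTENTIAL CENTER SET

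The averaging argument of Inaba et al. (1994) for $z=2$ extends to every $z$.

**Lemma 3.2.** *Let $T$ consist of all averages of $\lceil\gamma/\varepsilon\rceil$ points of $S$, with repetition allowed. For every nonempty $S'\subseteq S$, some $a\in T$ satisfies $\mathrm{Cost}(S',a)\le(1+\varepsilon)\min_{c\in\mathbb R^d}\mathrm{Cost}(S',c)$.*

## 4 COMPLETION AND EXCHANGE

In this section $T$ is finite and the metric is arbitrary.

### 4.1 COMPLETING A SET OF HEAD CENTERS

**Lemma 4.1.** *There is a deterministic polynomial-time algorithm* COMPLETE *that, given $A\subseteq T$ with $|A|\le k$, returns $P\subseteq T$ with $|P|\le k$ and*
$$\mathrm{Cost}(X,P)\le\Psi(A,B)\quad\text{for every }B\subseteq T\text{ with }|A|+|B|\le k.$$

Let $Q=\text{COMPLETE}(\emptyset)$ and $U=\mathrm{Cost}(X,Q)$. Then $U\le\Lambda^z\mathrm{OPT}=\mathcal O(\Psi_s)$. We assume $U>0$, since otherwise $Q$ is optimal.

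### 4.2 EXCHANGING HEAD CENTERS

For $q\in Q$ and $x\in X_q$, define
$$\rho_q=\frac1\varepsilon\left(\frac{\mathrm{Cost}(X_q,q)}{W_q}\right)^{1/z},\qquad\sigma_x=\rho_q+\Lambda\,\mathrm{dist}(x,q).$$
Put $\mu=\sum_xw(x)\sigma_x^z$ and $K=\lceil\mu/(\varepsilon U)\rceil+2$. Since $\mu\le2^{z-1}(\varepsilon^{-z}+\Lambda^z)U$, we have $K=\mathcal O(\varepsilon^{-z-1})$.

We truncate the distance of each point at $\sigma_x$ and charge the excess to $Q$:
$$\widehat\Psi(\phi)=\sum_{x\in X}w(x)\min\{\phi(x),\sigma_x\}^z+\sum_{q\in Q}W_q\big(\phi(q)^z-\rho_q^z\big)_+.\tag{2}$$

**Lemma 4.2.** *For all $A$ and $B$, we have $\widehat\Psi(\phi_{A,B})=(1\pm\mathcal O(\varepsilon))\Psi(A,B)$.*

Corresponding to the two sums, define the *near cost* of $Z\subseteq X$ and the *price* of $q\in Q$ by
$$\mathrm{Near}(Z,A)=\sum_{x\in Z}w(x)\min\{\mathrm{dist}(x,A),\sigma_x\}^z,\qquad h(q,A)=W_q\big(\mathrm{dist}(q,A)^z-\rho_q^z\big)_+.$$
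Write $h(Y,A)=\sum_{q\in Y}h(q,A)$. The following is our main structural result.

**Lemma 4.3** (Exchange). *There exist an integer $m\ge s$, centers $c_1,\dots,c_s\in T$, disjoint sets $Z_1,\dots,Z_s\subseteq X$, and disjoint sets $R_1,\dots,R_s,F\subseteq Q$ with the following properties. Put $C=\{c_1,\dots,c_s\}$, $Z=\bigcup_iZ_i$ and $R=\bigcup_iR_i$. Then*
$$|R|\le m,\qquad|F|+|R|\le Km.$$
*Moreover, suppose a nonempty set $A\subseteq T$ and a set $Y\subseteq Q\setminus F$ satisfy*

*(i) $|Y|\le|R|$ and $|A|+|R|-|Y|\le\max\{s,\varepsilon m\}$;*

*(ii) $\mathrm{Near}(Z,A)+h(Y,A)\le\mathrm{Near}(Z,C)+h(R,C)+\varepsilon U$.*

*Then $|A|\le k$, and* COMPLETE$(A)$ *has cost at most $(1+\mathcal O(\varepsilon))\Psi_s$. Finally, $c_i$ is a nearest center in $C$ to every point of $Z_i\cup R_i$.*

## 5 APPROXIMATION SCHEMES FOR SKEWED INSTANCES

The algorithm does not know the objects of Lemma 4.3. It runs two searches, one of which suits the actual value of $m$. Set
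$$g=\lceil2K/\varepsilon\rceil,\qquad m^*=\lceil4sg/\varepsilon\rceil,\qquad N=s\lceil\gamma K^2\log K\rceil.$$

**Algorithm 2** GREEDYHEADS

1. Start with $A=\emptyset$. For $sK$ steps, add the center of $T$ that most decreases $\mathrm{Near}(X,A)$. Record $A$.
2. Initially all of $Q$ is unmarked. While at least $g$ points are unmarked, perform the following round. Choose $a\in T$ and a set $Y'$ of $g$ unmarked points minimizing the *value* $\max_{q\in Y'}h(q,a)$. Mark $Y'$, add $a$ to $A$, and record $A$.

**Lemma 5.1.** *If $m\ge m^*$, some recorded set $A$ satisfies (i) and (ii) with some $Y\subseteq Q\setminus F$.*

**Algorithm 3** COLORHEADS

1. Draw $x_1,\dots,x_N$ independently with probabilities $w(x)\sigma_x^z/\mu$. Give each sample an independent uniform label in $\{0,\dots,s\}$. For $i\in[s]$, let
$$E_i(a)=\frac\mu N\sum_{j\text{ labeled }i}\min\{1,\mathrm{dist}(x_j,a)/\sigma_{x_j}\}^z.$$
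2. Choose $m_1,\dots,m_s$ independently and uniformly from $\{0,\dots,m^*\}$.
3. Color the points of $Q$ independently. Each color in $[s]$ has probability $1/(2sKm^*)$, and color $0$ has the remaining probability.
4. For each $i$, choose $a_i\in T$ and a set $Y_i$ of $m_i$ points of color $i$ minimizing $E_i(a_i)+h(Y_i,a_i)$. Abort if there are too few such points.
5. Record $A=\{a_1,\dots,a_s\}$.

In both algorithms, each minimization is solved by trying every center and sorting the prices.

**Lemma 5.2.** *If $m<m^*$ and the metric is Euclidean, then with probability at least $1/f(s,\varepsilon)$ the set $Y=\bigcup_iY_i$ avoids $F$ and $(A,Y)$ satisfies (i) and (ii).*

**Algorithm 4** DISCRETESCHEME

1. Compute $Q$, and return it if $U=0$.
2. Run GREEDYHEADS once and COLORHEADS $\lceil5f(s,\varepsilon)\rceil$ times.
3. Apply COMPLETE to every recorded set of size at most $k$. Return the cheapest of these solutions and $Q$.

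For the continuous problem, we run DISCRETESCHEME on the sets $S$ and $T$ of Section 3.

## A RELATED WORK

**Approximation schemes.** The closest work is [CSCD], from which we take the skewness model and the plan of fixing a head and then completing it. Schemes without skewness are known for fixed $k$ (Feldman et al., 2007; Kumar et al., 2010) and for fixed dimension (Cohen-Addad et al., 2019; 2021; 2026). Our results concern the regime in which both are large. For general inputs in this regime, polynomial-time algorithms give constant ratios (Byrka et al., 2026; OpenAI, 2026b).

**Stability and spare centers.** Awasthi et al. (2010) give a PTAS when deleting any optimal center is expensive. A skewed instance need not have this property. Cohen-Addad et al. (2025) obtain ratio $2+\varepsilon$ for metric $k$-median by combining an algorithm that uses extra centers with a sampling algorithm for stable instances. OpenAI (2026a) obtains ratio $1+2/e+\varepsilon$ when few clusters are mismatched. Our division according to $m$ follows the same general plan.

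**Borrowed techniques.** Deleting a small fraction of unmatched optimal centers is an idea of Cohen-Addad et al. (2019). Running a greedy algorithm far beyond its budget to locate substitutes is inspired by Badanidiyuru et al. (2012). Dimension-free Rademacher bounds for clustering go back to Biau et al. (2008). Lemma 2.2 is a version that allows a different scale at every point.

**Lower bounds in $s$.** Every instance is $(k,1)$-skewed, so lower bounds in $k$ transfer to $s$. Almost ETH excludes time $2^{k^{1-\beta}}\mathrm{poly}(n,d)$ for continuous $k$-means and $k$-median, for every $\beta>0$ and small constant $\varepsilon$ (see Karthik & Minzer, 2026). Under its randomized form, the exponent $s\log s$ in Theorem 1.2 cannot become $s^{1-\beta}$. In general metrics, Gap-ETH excludes approximation schemes for these objectives with exponent $o(k)$ on the input size (Manurangsi, 2020). Under that hypothesis, the exponent in Theorem 1.3 has the right order, and Theorem 1.1 needs a restriction on the metric.

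## B SAMPLING TRUNCATED DISTANCES

Let $\xi_j$ be independent uniform signs. We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12 and its proof). If each $\psi_j$ is $\ell$-Lipschitz with $\psi_j(0)=0$, then, over any bounded set of vectors $u$,
$$\mathbb E\sup_u\sum_j\xi_j\psi_j(u_j)\le\ell\;\mathbb E\sup_u\sum_j\xi_ju_j.$$
With absolute values around both sums, the same holds with factor $2\ell$.

**Lemma B.1.** *For fixed $x_1,\dots,x_N$, we have $\mathbb E\sup_{a\in\mathbb R^d}\big|\sum_j\xi_j\chi_a(x_j)\big|=\mathcal O(\sqrt{N\log(N+2)})$.*

*Proof.* Write $\sigma_j=\sigma_{x_j}$, and order the points so that $\sigma_1\le\dots\le\sigma_N$. Let $\Omega_i$ contain those $a$ for which $i$ is the first index with $\|x_i-a\|\le\sigma_i$. Outside these regions the sum is $\sum_j\xi_j$, whose expected absolute value is at most $\sqrt N$.

Changing one sign changes the supremum over a region by at most $2$. By McDiarmid's inequality, the expected maximum over the $N$ regions exceeds the largest individual expectation by $\mathcal O(\sqrt{N\log(N+2)})$. It remains to prove an $\mathcal O(\sqrt N)$ bound for one nonempty $\Omega_i$.

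Translate so that $x_i=0$. On $\Omega_i$ we have $\|a\|\le\sigma_i$, and $\chi_a(x_j)=1$ for $j<i$. Let $\psi(u)=\min\{1,u_+\}^z$. For $j\ge i$, write
$$\chi_a(x_j)=\psi\!\left(\frac{\|x_j\|}{\sigma_j}\right)+\psi_j\big(\|x_j-a\|-\|x_j\|\big),\qquad\psi_j(u)=\psi\!\left(\frac{\|x_j\|+u}{\sigma_j}\right)-\psi\!\left(\frac{\|x_j\|}{\sigma_j}\right).$$
Each $\psi_j$ vanishes at $0$ and is $(z/\sigma_i)$-Lipschitz. The terms independent of $a$ contribute at most $\sqrt N$. By contraction, the others contribute at most
$$\frac{2z}{\sigma_i}\,\mathbb E\sup_{\|a\|\le\sigma_i}\Big|\sum_{j\ge i}\xi_j\big(\|x_j-a\|-\|x_j\|\big)\Big|.\tag{3}$$

For a standard Gaussian vector $v$, we have $\|y\|=\sqrt{\pi/2}\;\mathbb E_v|\langle v,y\rangle|$. Fix $v$, sort the indices $j\ge i$ by $\langle v,x_j\rangle$, and let $M$ be the largest absolute prefix sum of their signs. Doob's inequality gives $\mathbb E_\xi M^2\le4N$.

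Every slope of $b\mapsto\sum_{j\ge i}\xi_j|\langle v,x_j\rangle-b|$ is twice a prefix sum minus the total sum. This function is therefore $3M$-Lipschitz. The absolute value in (3) is thus at most
$$3\sqrt{\pi/2}\;\mathbb E_v\big[M|\langle v,a\rangle|\big]\le3\sqrt{\pi/2}\,\|a\|\,(\mathbb E_vM^2)^{1/2}.$$
By Jensen's inequality, (3) is $\mathcal O(\sqrt N)$. $\square$

*Proof of Lemma 2.2.* For (a), let $N_i$ count the samples in $Z_i$. Symmetrization and Lemma B.1 bound the left side by $\mathcal O(1/N)\,\mathbb E\sum_i\sqrt{N_i\log(N_i+2)}$. The function $\sqrt{u\log(u+2)}$ is increasing and concave, and $\sum_iN_i\le N$. This gives $\mathcal O(\omega(N/s))$.

For (b), use $\min\{u,u'\}=(u+u'-|u-u'|)/2$. By contraction, the one-sided Rademacher average of the pointwise minima of two classes is at most the sum of their averages. Since $\chi_P=\min_{a\in P}\chi_a$, induction, symmetrization and Lemma B.1 give the bound. A sufficiently distant center has $\chi_P\equiv1$, so the supremum is nonnegative. $\square$

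## C CORESET AND POTENTIAL CENTERS

*Proof of Lemma 3.1.* $D^z$-seeding takes time $\mathcal O(ndk)$ and gives $\mathbb EU_0\le4^z(\ln k+2)\mathrm{OPT}$ (Arthur & Vassilvitskii, 2007, Theorem 5.1, with weights read as multiplicities). With probability $0.99$, therefore, $U_0=\mathcal O(\log2k)\mathrm{OPT}$. Condition on this event. Then $\nu=\mathcal O(kU_0)=\mathcal O(k\log2k)\mathrm{OPT}$.

We claim that every nonnegative $\Lambda$-Lipschitz function $\phi$ satisfies
$$\sum_xw(x)\min\{\phi(x),\tau_x\}^z\le(2\Lambda)^zU_0\quad\Longrightarrow\quad\phi(x)\le\tau_x\text{ for all }x\in X.\tag{4}$$
Suppose $\phi(q)>\eta_q$ for some $q\in Q_0$. Then $\min\{\phi(x),\tau_x\}\ge\eta_q-\Lambda\,\mathrm{dist}(x,q)$ on $X_q$. By Minkowski's inequality, this cluster alone contributes at least $(3\Lambda)^zU_0$, a contradiction. So $\phi(q)\le\eta_q$ for every $q$, and the Lipschitz property gives (4).

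For (a), let $\phi$ attain $\Psi_s(X)$. By (1) and (4), $\phi(x)\le\tau_x$ for all $x$. Its cost on $S$ is therefore $\nu$ times an average of $n'$ independent $[0,1]$ variables, and has mean $\Psi_s(X)$. By Chebyshev's inequality, (a) fails with probability at most $0.005$.

For (b), apply Lemma 2.2(b) with radii $\tau_x$. For large $\gamma$, the quantity $\nu k\,\omega(n')$ is an arbitrarily small constant multiple of $\varepsilon\,\mathrm{OPT}$. By Markov's inequality, with probability $0.995$ all sets $P$ of at most $k$ centers satisfy
$$\sum_xw(x)\min\{\mathrm{dist}(x,P),\tau_x\}^z\le\mathrm{Cost}(S,P)+\varepsilon\,\mathrm{OPT}.$$
Under the hypothesis of (b), the right side is at most $2\Lambda^zU_0$. By (4), the left side then equals $\mathrm{Cost}(X,P)$. $\square$

*Proof of Lemma 3.2.* Let $c$ be an optimal center for $S'$. Since $S\subseteq T$, we may assume $c\notin S'$. Put $\ell_x=\|x-c\|$, $M_r=\sum_{x\in S'}w(x)\ell_x^r$ and $t=\lceil\gamma/\varepsilon\rceil$. Optimality gives
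$$\sum_{x\in S'}w(x)\ell_x^{z-2}(x-c)=0.\tag{5}$$
The distribution $w(x)\ell_x^{z-2}/M_{z-2}$ therefore has mean $c$. The average of $t$ independent samples from it has expected squared distance $M_z/(tM_{z-2})$ from $c$.

Let $a$ be the point of $T$ nearest to $c$, and let $\Delta=\|a-c\|$. Then $\Delta^2\le M_z/(tM_{z-2})$, and $\Delta\le\ell_x$ for all $x\in S'$. Write $\|x-a\|^2=\ell_x^2(1+u_x)$, where
$$u_x=\frac{\Delta^2-2\langle x-c,a-c\rangle}{\ell_x^2},\qquad|u_x|\le\frac{3\Delta}{\ell_x}\le3.$$
On $[-1,3]$ we have $(1+u)^{z/2}\le1+zu/2+\mathcal O(u^2)$. On summing, the inner products cancel by (5). Hence
$$\mathrm{Cost}(S',a)\le M_z+\mathcal O(\Delta^2M_{z-2})\le(1+\mathcal O(1/t))M_z.\qquad\square$$

## D COMPLETION AND EXCHANGE

### D.1 COMPLETION

Let $\mathrm{Ball}(x,r)=\{c\in T:\mathrm{dist}(x,c)\le r\}$. Harris et al. (2018, Theorem 2.8) obtain the following guarantee, with $9$ in place of $24$, by randomized iterative rounding. We give a different proof in which all outcomes can be listed.

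**Lemma D.1.** *Let $y\in\mathbb R_{\ge0}^T$ have total mass at most an integer $\ell$. In polynomial time one can list a distribution on at most $|T|+1$ sets $B\subseteq T$, each of size at most $\ell$, such that for all $x\in X$ and $r\ge0$,*
$$\Pr[\mathrm{dist}(x,B)\le24r]\ge\min\{1,y(\mathrm{Ball}(x,r))\}.$$

*Proof.* Among the positive distances between $X$ and $T$, select the largest. Then repeatedly select the largest that is at most a quarter of the previous selection. This gives $r_1<\dots<r_J$ with $r_j\ge4r_{j-1}$, and every positive distance $r$ between $X$ and $T$ satisfies $r\le r_j<4r$ for some $j$.

We construct successively coarser partitions $\Pi_0,\dots,\Pi_J$ of $T$. The parts of $\Pi_0$ are singletons, and those of $\Pi_j$ have diameter at most $4r_j$. At level $j$, let $V_x$ be the union of the parts of $\Pi_{j-1}$ that meet $\mathrm{Ball}(x,r_j)$. These parts have diameter at most $r_j$, so
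$$\mathrm{Ball}(x,r_j)\subseteq V_x\subseteq\mathrm{Ball}(x,2r_j).$$
Scan the nonempty sets $V_x$ by decreasing mass, selecting each one that is disjoint from all earlier selections. Form $\Pi_j$ by merging each selected set into one part. The diameter bound is preserved.

Every nonempty $V_x$ meets a selected part of at least its own mass, and that part lies in $\mathrm{Ball}(x,6r_j)$. Consequently, for every nonempty $\mathrm{Ball}(x,r)$, some part of some partition lies in $\mathrm{Ball}(x,24r)$ and has mass at least $y(\mathrm{Ball}(x,r))$. To see this, first decrease $r$ to the largest distance attained in the ball. If that distance is zero, use a singleton.

The partitions are nested, so $T$ can be ordered with every part consecutive. In this order, assign to each $c$ a half-open segment of length $y_c$, so that the segments tile $[0,y(T))$. Choose $\theta$ uniformly in $[0,1)$, and let $B$ contain the centers whose segments meet $\theta+\mathbb Z$. Then $|B|\le\ell$, and a part of mass $u$ is hit with probability $\min\{1,u\}$. The outcome changes only when $\theta$ passes a segment endpoint modulo $1$. $\square$

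*Proof of Lemma 4.1.* Minimize
$$\sum_xw(x)\Big(u_x\,\mathrm{dist}(x,A)^z+\sum_{c\in T}v_{xc}\,(\Lambda\,\mathrm{dist}(x,c))^z\Big)$$
over nonnegative variables subject to
$$u_x+\sum_cv_{xc}=1,\qquad v_{xc}\le y_c,\qquad\sum_cy_c\le k-|A|.$$
Omit $u_x$ if $A=\emptyset$. The constraint matrix has entries in $\{0,\pm1\}$, so the program is solvable in strongly polynomial time (Tardos, 1986). Its value is at most $\Psi(A,B)$ for every admissible $B$.

Round $y$ to a random set $B'$ by Lemma D.1. Let $\Theta_x$ equal $\mathrm{dist}(x,A)$ with probability $u_x$, and $\Lambda\,\mathrm{dist}(x,c)$ with probability $v_{xc}$. For $r<\mathrm{dist}(x,A)$,
$$\Pr[\Theta_x\le r]\le\min\{1,y(\mathrm{Ball}(x,r/\Lambda))\}\le\Pr[\mathrm{dist}(x,A\cup B')\le r].$$
For all other $r$, the last probability is $1$. Thus $\mathbb E\,\mathrm{dist}(x,A\cup B')^z\le\mathbb E\,\Theta_x^z$, and the expected cost is at most the LP value. Return the cheapest outcome. $\square$

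### D.2 EXCHANGE

*Proof of Lemma 4.2.* Put $\phi=\phi_{A,B}$, and compare the contributions of one cluster $X_q$. If $\phi(q)\le\rho_q$, then $\phi(x)\le\sigma_x$ on $X_q$, and the contributions are equal.

Otherwise, every $x\in X_q$ satisfies
$$|\phi(x)-\phi(q)|\le\Lambda\,\mathrm{dist}(x,q),\qquad\big|\min\{\phi(x),\sigma_x\}-\rho_q\big|\le\Lambda\,\mathrm{dist}(x,q).$$
Under the weights $w(x)/W_q$, the common right side has $L_z$ norm $\Lambda\varepsilon\rho_q\le\Lambda\varepsilon\phi(q)$. By Minkowski's inequality, the contribution to $\Psi$ is $(1\pm\mathcal O(\varepsilon))W_q\phi(q)^z$. Likewise, the contribution to $\widehat\Psi$ is
$$(1\pm\mathcal O(\varepsilon))W_q\rho_q^z+W_q\big(\phi(q)^z-\rho_q^z\big)=(1\pm\mathcal O(\varepsilon))W_q\phi(q)^z.\qquad\square$$

*Proof of Lemma 4.3.* Let $(C,D^*)$ attain $\Psi_s$. Pad these to lists of exactly $s$ and $k-s$ entries, allowing repetitions. Put $\phi^*=\phi_{C,D^*}$. Give every point of $X$ and of $Q$ an *owner*, namely one entry attaining the minimum that defines $\phi^*$ there.

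**Counting.** Let $R_i\subseteq Q$ be the set owned by $c_i$. Call an entry of $D^*$ *idle* if it owns no point of $Q$. Let $m_0$ be the number of idle entries, and put $m=s+m_0$.

Let $G$ contain each $q\in Q$ whose owner, denoted $o(q)$, lies in $D^*$ and owns no other point of $Q$. Let $m_2$ count the entries of $D^*$ that own at least two points of $Q$. Since $k=m+|G|+m_2$ and $|Q|\le k$,
$$|R|+2m_2\le|Q\setminus G|\le m+m_2.$$
Hence $|R|+m_2\le m$ and $|Q\setminus G|\le2m$.

**Spare centers.** Delete $\lfloor\varepsilon m_0\rfloor$ uniformly random idle entries from $D^*$. Call the result $D$, and put $\phi=\phi_{C,D}$. Then $\phi=\phi^*$ on $Q$. A point $x\in X_q$ loses its owner with probability at most $\varepsilon$, and in every case
$$\phi(x)\le\phi^*(q)+\Lambda\,\mathrm{dist}(x,q)\le\phi^*(x)+2\Lambda\,\mathrm{dist}(x,q).$$
The expected increase of $\Psi$ is therefore $\mathcal O(\varepsilon)(\Psi_s+U)$. Fix an outcome with
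$$\Psi(C,D)\le(1+\mathcal O(\varepsilon))\Psi_s.\tag{6}$$
Give each point that lost its owner a new owner attaining $\phi$. Let $Z_i\subseteq X$ be the set now owned by $c_i$. By the definition of ownership, $c_i$ is nearest in $C$ to every point of $Z_i\cup R_i$.

**The forbidden set.** For $q\in G$, let $\mu_q$ be the sum of $w(x)\sigma_x^z$ over the points $x\in X$ owned by $o(q)$. These owners are distinct, so $\sum_q\mu_q\le\mu$. Define
$$F=\big(Q\setminus(G\cup R)\big)\cup\{q\in G:\mu_q>\varepsilon U/m\}.$$
Then $F$ is disjoint from $R$, and $|F|+|R|\le2m+m\mu/(\varepsilon U)\le Km$.

**The exchange.** Let $A$ and $Y$ satisfy (i) and (ii). Every $q\in Y\setminus R$ lies in $G$ and has $\mu_q\le\varepsilon U/m$. Form $B$ from $D$ by removing $o(q)$ for each such $q$, and adding the points of $R\setminus Y$. These points are admissible centers because $Q\subseteq T$.

By (i), the integer $|A|+|R|-|Y|$ is at most $s+\varepsilon m_0$. Therefore
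$$|A|+|B|\le|D|+|A|+|R|-|Y|\le|D|+s+\lfloor\varepsilon m_0\rfloor=k.$$

We compare $\widehat\Psi(\phi_{A,B})$ with $\widehat\Psi(\phi)$. In the first sum of (2), the points of $Z$ previously contributed $\mathrm{Near}(Z,C)$ and now contribute at most $\mathrm{Near}(Z,A)$. Points whose owners were removed from $D$ now contribute at most $|Y|\varepsilon U/m\le\varepsilon U$ in total. All other points retain their owners, so their terms do not increase.

In the second sum, the points of $R\cup Y$ previously contributed at least $h(R,C)$. Now $R\setminus Y$ contributes zero, and $Y$ contributes at most $h(Y,A)$. Every other point of $Q$ retains its owner, because a removed entry $o(q)$ owned no point of $Q$ except $q$.

By (ii), it follows that $\widehat\Psi(\phi_{A,B})\le\widehat\Psi(\phi)+2\varepsilon U$. Lemma 4.2 and (6) give $\Psi(A,B)\le(1+\mathcal O(\varepsilon))\Psi_s$. Lemma 4.1 finishes the proof. $\square$

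## E ANALYSIS OF THE SCHEMES

### E.1 LARGE MISMATCH

*Proof of Lemma 5.1.* Put $t=\lceil Km/g\rceil\le\varepsilon m/2+1$. Let $A$ be the set recorded after $t$ rounds, or the last recorded set if the loop ends sooner.

**Near cost.** Initially $\mathrm{Near}(X,\emptyset)=\mu\le K\varepsilon U$. Hence one of the first $sK$ steps gains at most $\varepsilon U/s$. Let $A'\subseteq A$ be the set just before that step. Adding $c_i$ would have gained no more, so
$$\mathrm{Near}(Z_i,A')\le\mathrm{Near}(Z_i,c_i)+\varepsilon U/s.$$
Summing over $i$ gives $\mathrm{Near}(Z,A)\le\mathrm{Near}(Z,C)+\varepsilon U$.

**Prices.** Put $b=s(g-1)$. We claim that for every $\lambda\ge0$,
$$|\{q\in Q\setminus F:h(q,A)\le\lambda\}|\ \ge\ |\{q\in R:h(q,C)\le\lambda\}|-b.\tag{7}$$
Let $j\in\{0,\dots,t\}$ be maximal such that the first $j$ rounds occur and all have value at most $\lambda$. Every point marked in these rounds satisfies $h(q,A)\le\lambda$.

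If $j=t$, there are $tg\ge|F|+|R|$ such points. At least $|R|$ of them lie outside $F$, which gives (7).

If $j<t$, then after round $j$ no center has $g$ unmarked points of price at most $\lambda$. Applying this to $c_1,\dots,c_s$ shows that all but $b$ of the points counted on the right of (7) are already marked. They lie outside $F$, so (7) holds again.

Let $Y$ consist of the $(|R|-b)_+$ points of $Q\setminus F$ with the smallest prices under $A$. By (7), these points exist, and the $l$-th smallest of their prices is at most the $(l+b)$-th smallest price of $R$ under $C$. Hence $h(Y,A)\le h(R,C)$, which proves (ii).

For (i), use $K\le g$ and $m\ge4sg/\varepsilon$:
$$|A|+|R|-|Y|\le sK+t+s(g-1)\le2sg+\varepsilon m/2\le\varepsilon m.\qquad\square$$

### E.2 SMALL MISMATCH

*Proof of Lemma 5.2.* Call the labels *correct* if samples in $Z_i$ have label $i$ and all other samples have label $0$. Points with $\sigma_x=0$ have zero near cost and are never sampled, so we may ignore them. Under correct labels, Lemma 2.2(a) and the choice of $N$ give
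$$\mathbb E\sum_i\sup_a|E_i(a)-\mathrm{Near}(Z_i,a)|\le\mathcal O(\mu\,\omega(N/s))\le\frac{\mu}{4K}\le\frac{\varepsilon U}4.$$
Consider the following events.

1. The labels are correct, and this sum of errors is at most $\varepsilon U/2$. The probability is at least $\frac12(s+1)^{-N}$.
2. We have $m_i=|R_i|$ for every $i$. Since $|R|<m^*$, the probability is $(m^*+1)^{-s}$.
3. Every point of $R_i$ has color $i$, for every $i$, and every point of $F$ has color $0$. Since $|F|\le Km^*$, the probability is at least $\frac12(2sKm^*)^{-m^*}$.

The events are independent. We have $N=\mathcal O(s\varepsilon^{-2z-2}\log(1/\varepsilon))$, $m^*=\mathcal O(s\varepsilon^{-z-3})$ and $z+3\le2z+2$. So all three occur with probability at least $1/f(s,\varepsilon)$, for a suitable constant in the definition of $f$.

Suppose they occur. The sets $Y_i$ are disjoint and avoid $F$, and $|Y|=|R|$. Since $|A|\le s$, condition (i) holds. The pair $(c_i,R_i)$ is feasible in the $i$-th minimization, so
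$$\begin{aligned}\mathrm{Near}(Z,A)+h(Y,A)&\le\sum_i\big(E_i(a_i)+h(Y_i,a_i)\big)+\varepsilon U/2\\&\le\sum_i\big(E_i(c_i)+h(R_i,c_i)\big)+\varepsilon U/2\\&\le\mathrm{Near}(Z,C)+h(R,C)+\varepsilon U.\end{aligned}$$
This is (ii). $\square$

### E.3 THE MAIN THEOREMS

*Proof of Theorem 1.1.* By Lemmas 5.1 and 5.2, with probability at least $1-e^{-5}>0.99$, DISCRETESCHEME records a set meeting the conditions of Lemma 4.3. Its completion costs at most $(1+\mathcal O(\varepsilon))\Psi_s$. Apply (1) and rescale $\varepsilon$. There are $\mathcal O(k+f(s,\varepsilon))$ recorded sets, and each is produced and completed in time $\mathrm{poly}(n,|T|,d,1/\varepsilon)$. $\square$

*Proof of Theorem 1.3.* Apply COMPLETE to every tuple in $T^s$, and return the cheapest result. By Lemma 4.1, it costs at most $\Psi_s$. Apply (1). $\square$

*Proof of Theorem 1.2.* Construct $S$ and $T$ as in Section 3. This takes time $\mathcal O(ndk)+d\,(k/\varepsilon)^{\mathcal O(1/\varepsilon)}$, including the computation of all distances within $S\cup T$. Later steps use only these distances.

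Take a pair attaining $\Psi_s(S)$. Replace each center by the point that Lemma 3.2 gives for the set it serves. This shows that restricting centers to $T$ increases $\Psi_s(S)$ by a factor of at most $1+\varepsilon$.

Both preceding proofs bound the cost in terms of $\Psi_s$. On the event of Lemma 3.1, either algorithm therefore gives, with probability at least $0.99$, a set $P$ with
$$\mathrm{Cost}(S,P)\le(1+\mathcal O(\varepsilon))\Psi_s(X)\le\tfrac32\Psi_s(X).$$
Lemma 3.1(b) and (1) give the claimed cost, with total failure probability at most $0.03$. Since $|T|=(k/\varepsilon)^{\mathcal O(1/\varepsilon)}$, the two algorithms give the two terms of the minimum. $\square$

## F NECESSITY OF THE SKEWNESS CONDITION

*Proof of Proposition 1.4.* For each of the four problems there is $\beta>0$ for which it is NP-hard to distinguish $\mathrm{OPT}\le\Gamma$ from $\mathrm{OPT}\ge(1+\beta)\Gamma$ (Cohen-Addad et al., 2022). By first running a constant-factor approximation, we may assume $\Gamma/\kappa\le\mathrm{OPT}\le\kappa\Gamma$ for a constant $\kappa\ge1$. We add a sufficiently distant gadget of total weight $W=2\kappa\Gamma/\delta$ and allow $k+1$ centers.

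In the discrete case, the gadget is one point and one potential center at distance $1$ from it. Every optimal solution uses exactly one center there.

In the continuous case, the gadget is a translate of $M\ge2$ orthonormal vectors, each of weight $W/M$. By symmetry and convexity, a cluster of $j$ such points is optimally served by its centroid. Its cost is $(W/M)\,j(1-1/j)^{z/2}$, which lies between $(j-1)W/M$ and $jW/M$. Additional centers in the gadget therefore save at most $(k+1)W/M$. Taking any center away from the original instance costs at least $\mathrm{OPT}/n$, because a center placed at the most expensive point saves a $1/n$ fraction of the cost. For a sufficiently large polynomial $M$, every optimal solution again uses exactly one center in the gadget.

In both cases the new optimum is $H_0+\mathrm{OPT}$, where $H_0\in[W/2,W]$ is the cost of the single gadget cluster. Since $\mathrm{OPT}\le\delta H_0$, the new instance is $(1,1-\delta)$-skewed. The two cases of the gap problem differ by a factor of at least
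$$1+\frac{\beta\Gamma}{W+\Gamma}\ge1+\frac{\beta\delta}{3\kappa}.$$
Any $c<\beta/(3\kappa)$ proves the claim. $\square$
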